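\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1: }}{\hfill$\diamond$\par\medskip}
\newcommand{\Cs}{\mathcal C}
\newcommand{\Ns}{\mathcal N}
\newcommand{\Ms}{\mathcal M}
\newcommand{\nb}{\operatorname{nb}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Circulating Flows for Many Robots on Branched Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghrist and Koditschek constructed a collision-free vector field which draws two robots on a Y-shaped graph onto one particular periodic motion. We treat $N\geq2$ robots on any finite connected graph with a junction, and any smooth embedded periodic motion which avoids the leaves and crosses junctions at least once, one robot at a time. We construct a piecewise-smooth field whose continuous semiflow repels collisions and attracts almost every initial condition to that motion. It has exactly $|\chi|$ rest points, all hyperbolic, where $\chi$ is the Euler characteristic of the configuration space. No collision-repelling continuous semiflow with only hyperbolic rest points has fewer, and rest points can be avoided altogether if and only if $\chi=0$. Attraction of every orbit is possible only for two robots on the Y-graph. There we show that every docking word, monotone or not, is traced to any prescribed accuracy by a globally attracting limit cycle.
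\end{abstract}

\section{Introduction}

A periodic schedule for a fleet of vehicles is of little use unless the fleet can return to it after a disturbance. One way to arrange this is to encode the schedule as a limit cycle of a vector field on the space of collision-free configurations. The field is then a feedback law which needs neither a clock nor a memory. Three questions determine how good such a law can be. Which schedules can be encoded? From which initial conditions does the fleet recover? How many deadlocks, that is, rest points, must be tolerated? We study these questions for automated guided vehicles (AGVs) confined to a graph.

\subsection{Setting: Periodic Schedules on a Guidepath Network}

The problem is due to Ghrist and Koditschek \cite{GK}. For two AGVs on the three-legged graph $\Upsilon$, they give a nonsingular \emph{circulating flow} which repels collisions and carries every orbit to one limit cycle \cite[Theorem 2]{GK}. They also show that a limit cycle on which the AGVs never share an edge can visit the docking zones only in monotone cyclic order \cite[Theorem 3]{GK}. They remark, without proof, that many and perhaps all other orders become possible when an edge may be shared.

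The topology of configuration spaces of graphs has since been studied at length; see \cite{Ab,Gal,Gh} for the facts we need. The limits which topology places on feedback have been studied as well. Baryshnikov and Shapiro \cite{BS} and Baryshnikov \cite{Ba} examine the set that must be excluded from a basin of attraction. Kvalheim and Koditschek \cite{KK} obtain necessary conditions from the Euler characteristic. For path following on manifolds, Yao and coauthors analyze the obstructions to global convergence \cite{Y1}, and remove singular points by adding a virtual coordinate to the state \cite{Y2}. Our concern is how much can be achieved on the configuration space itself, which is not a manifold, with no added state.

\subsection{Contributions of the Paper}

In \S\ref{s2} we define the schedules to be realized and record two necessary conditions, both by standard arguments. A collision-repelling semiflow with hyperbolic rest points has at least $|\chi|$ of them, and global attraction forces two AGVs on $\Upsilon$. Thus the theorem of \cite{GK} cannot hold verbatim for any other graph with a junction or for any larger fleet.

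Our main result, Theorem~\ref{main} in \S\ref{s4}, supplies its replacement. For every connected graph with a junction and every $N\ge2$, each schedule in the sense of \S\ref{s22} attracts almost all orbits of a collision-repelling field with exactly $|\chi|$ rest points. In particular, the field is nonsingular whenever $\chi=0$, as it is for two AGVs on the Petersen graph or three on $K_4$.

The proof starts in \S\ref{s3} with a combinatorial vector field in the sense of Forman \cite{Fo}. Such fields without critical cells were constructed on manifolds by Gallais \cite{Ga} and Meigniez \cite{Me}, and we borrow Meigniez's lemma on acyclic pairs. We must also handle branching and exclude spurious attracting cycles, and we do so with a theorem of Rado. Mrozek and Wanner \cite{MW} realize combinatorial fields by semiflows with the same Conley--Morse graph. That equivalence does not by itself count rest points or measure basins, so we give a different realization. It expands volume along the orbits which miss the schedule, in the spirit of Rantzer's criterion \cite{Ra}.

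In \S\ref{s5} we return to $\Upsilon$ and confirm the remark of \cite{GK} for all words, with docking to within any $\epsilon>0$. Moreover, the limit cycle attracts \emph{every} orbit (Theorem~\ref{words}). Appendix~A verifies that our vector fields generate semiflows.

\section{Notation and Background}\label{s2}

\subsection{Configuration Spaces}

Throughout, $\Gamma$ is a finite connected graph with edges of unit length. Each vertex is a \emph{leaf} (valence one) or a \emph{junction} (valence at least three), and there is at least one junction. For $N\ge2$ put
\[
\Cs=\Gamma^N-\Delta,\qquad \Delta=\{x: x_i=x_j\text{ for some }i\ne j\}.
\]
We use the metric $d(x,y)=\max_j d(x_j,y_j)$ and the product Lebesgue measure. The space $\Cs$ is connected and has the homotopy type of a finite complex \cite{Ab,Gh}. If $\Gamma$ has $n_e$ edges and valences $d_v$, Gal's formula \cite[Theorem 2]{Gal} reads
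\begin{equation}\label{gal}
\chi(\Cs)=N!\,[t^N]\;(1-t)^{-n_e}\prod_v\bigl(1+(1-d_v)t\bigr),
\end{equation}
where $[t^N]$ extracts a coefficient.

\subsection{Vector Fields and Schedules}\label{s22}

A small neighborhood in $\Cs$ is a product of arcs and stars. A \emph{chart} is such a product with one \emph{exit} branch chosen in each star. A \emph{sheet} of the chart is obtained by keeping, in each star, only the exit and one other branch (at a leaf, only the exit). Each sheet is a box in $\mathbb R^N$.

A vector field is \emph{admissible} if its domain is covered by charts in which
\begin{enumerate}
\item the field is smooth on every sheet; and
\item an AGV at a vertex either has velocity zero or moves along the exit.
\end{enumerate}
This is a smooth version of the conditions in \cite[Appendix A]{GK}. An admissible field generates a continuous local semiflow $\varphi_t$ (Lemma~\ref{semi}), which is an ordinary smooth flow wherever no AGV is at a vertex. All our cutoff functions and partitions of unity are smooth, and locally independent of $x_j$ wherever $x_j$ is at a vertex. Blending fields with common exits by such functions preserves admissibility.

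A \emph{schedule} is a periodic motion $\gamma$ in $\Cs$ which is injective over one period, is smooth with nonzero velocity, and brings no AGV to a leaf. We require that junctions be occupied at a finite, nonzero number of times per period. At each such time exactly one AGV is at a junction. It passes with nonzero speed from one branch to another, and smoothness refers to the arc formed by these two branches. Individual AGVs may pause or reverse elsewhere.

For example, two AGVs can circle one another on three branches of a junction, staying on different branches at distances $r_1,r_2$ from it with $r_1^2+r_2^2$ a small constant, while the rest are parked. We call this an \emph{exchange}.

Semiflows are always continuous. The diagonal is \emph{repelling} if some proper continuous function $\Cs\to[0,\infty)$ strictly decreases along orbits outside a compact set. A rest point is \emph{hyperbolic of type $k$} if the semiflow near it is conjugate to the product of a linear expansion of $\mathbb R^k$ and the radial contraction of a polyhedral cone. Away from the vertices this includes the usual hyperbolic equilibria.

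\subsection{Topological Constraints}

\begin{prop}\label{index}
Suppose that a semiflow on $\Cs$ has repelling diagonal and only hyperbolic rest points. Then these are finite in number, and their types satisfy $\sum(-1)^k=\chi(\Cs)$. In particular, there are at least $|\chi(\Cs)|$ of them.
\end{prop}

\begin{pf}
Let $P$ be a large sublevel set of the proper function. It is compact and forward invariant, and the rest points lie in its interior. They are isolated, hence finite in number. Every orbit reaches $P$, at a time depending continuously on the initial point. So $P$ is a deformation retract of $\Cs$, and hence a compact ANR.

For small $t>0$, the map $\varphi_t$ fixes only rest points. Otherwise nonconstant periodic orbits with periods tending to zero would shrink to a rest point, which the local model forbids. The fixed point index of $\varphi_t$ at a rest point of type $k$ is $(-1)^k$, by multiplicativity. Since $\varphi_t|_P$ is homotopic to the identity, the Lefschetz--Hopf theorem \cite{Br} says that these indices sum to $\chi(P)$.
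\end{pf}

\begin{prop}\label{global}
If a schedule $\gamma$ is an asymptotically stable orbit of a semiflow on $\Cs$ and attracts every orbit, then $\Gamma=\Upsilon$ and $N=2$.
\end{prop}

\begin{pf}
The semiflow carries each compact set into a tube which deformation retracts to $\gamma$. Hence $H_*(\gamma)\to H_*(\Cs)$ is onto, so $b_1(\Cs)\le1$ and $\chi(\Cs)\ge0$.

If $\Gamma$ contains a circle, any one AGV can go around it while the others are parked off it. These $N$ loops are independent in $H_1(\Gamma^N)$, a contradiction. So $\Gamma$ is a tree, which we embed in the plane. If $N\geq3$, the winding numbers of $x_1-x_2$ and $x_1-x_3$ show that the exchanges of these two pairs are independent. So $N=2$, and (\ref{gal}) gives $\chi(\Cs)=2-\sum_v(d_v-1)(d_v-2)$. This is negative unless $\Gamma=\Upsilon$.
\end{pf}

\section{Discrete Control of Rest Points}\label{s3}

\subsection{Draining Matchings}

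Let $K$ be a finite connected cubical complex and $L$ a nonempty subcomplex. Cells are open, and a \emph{facet} is a face of codimension one. A \emph{matching} on $(K,L)$ is a set of disjoint pairs $(\sigma,\tau)$ of cells of $K-L$, with $\sigma$ a facet of $\tau$. The unpaired cells of $K-L$ are \emph{critical}.

A matching is \emph{draining} if every vertex of $K-L$ is paired with an edge, and following these edges leads from every vertex into $L$. These edges then form a spanning forest rooted in $L$. Cycles among the pairs of higher dimension are permitted. Draining matchings exist because $K$ is connected. For any matching, the number of even-dimensional critical cells minus the number of odd-dimensional ones is $\chi(K,L)$.

The first lemma is Meigniez's observation \cite{Me}, with a forest chosen first.

\begin{lem}\label{acyc}
A finite cubical pair $(A,B)$ with $H_*(A,B;\mathbb R)=0$ has a draining matching without critical cells.
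\end{lem}

\begin{pf}
Every component of $A$ meets $B$. Choose a spanning forest $U$ rooted in $B$, and pair its vertices and edges. The chain complex of $(A,B\cup U)$ is still acyclic, so $\partial+\partial^{\mathsf T}$ is an isomorphism from even chains to odd chains. A nonzero term of its determinant pairs the remaining cells.
\end{pf}

Call a draining matching on $(K,L)$ \emph{optimal} if it has as few critical cells as possible.

\begin{lem}\label{rado}
There is a set $Z$ of cells such that, for every optimal matching,
\begin{enumerate}
\item the even critical cells lie in $Z$ and the odd critical cells do not; and
\item each pair not containing a vertex has both cells in $Z$ or neither.
\end{enumerate}
\end{lem}

\begin{pf}
Let $O$ be the set of odd cells of $K-L$, and $P$ the set of its even cells of positive dimension. The facet relation defines a bipartite graph on $O\cup P$. Write $\nb(T)\subset O$ for the set of neighbors of $T\subset P$.

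Call $I\subset O$ independent if every vertex can be joined to $L$ by edges outside $I$. This is a matroid: it is cographic on the edges and free on the other odd cells. Let $\rho$ be its rank function. Rado's theorem in its defect form \cite{Rado,Pe} states that the largest bipartite matching using an independent subset of $O$ has size
\[
\min_{T\subset P}\bigl(|P-T|+\rho(\nb(T))\bigr).
\]
Such bipartite matchings are exactly what remains of draining matchings when the vertex pairs are discarded. The largest ones correspond to the optimal ones.

Fix a minimizing $T$, and take any optimal matching, with forest $U$. The set $\nb(T)-U$ is independent. So the number of pairs meeting $P$ is at most
\[
|P-T|+|\nb(T)-U|\le |P-T|+\rho(\nb(T)),
\]
and equality must hold throughout. Hence every cell of $P-T$ is paired, and every cell of $\nb(T)-U$ is paired with a cell of $T$. Take $Z=T\cup\nb(T)$.
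\end{pf}

\subsection{Cancellation by Subdivision}

A \emph{subdivision} cuts all edges into the same number of equal parts, and all cubes accordingly.

\begin{thm}\label{match}
Suppose that $K-L$ stays connected when any finite set of points is removed. Then some subdivision of $(K,L)$ has a draining matching with exactly $|\chi(K,L)|$ critical cells.
\end{thm}

\begin{pf}
Choose a subdivision and a draining matching $\Ms$ which together minimize the number of critical cells. Call the cells of this subdivision \emph{coarse}. Subdivide again by a factor of five to obtain the \emph{fine} cells. The $5^k$ fine $k$-cells of a coarse $k$-cell are its \emph{chambers}; one of them is central. We exhibit many optimal fine matchings and apply Lemma~\ref{rado} to the fine complex.

In each coarse cell $\sigma$ outside $L$ mark a chamber $\sigma^*$. The only constraint is that $\sigma^*$ be a facet of $\tau^*$ whenever $(\sigma,\tau)\in\Ms$; in that case pair $\sigma^*$ with $\tau^*$. For $\dim\sigma\ge1$ the pair $(\bar\sigma-\sigma^*,\partial\sigma)$ is acyclic, so Lemma~\ref{acyc} matches the other fine cells of $\sigma$. Fine vertices drain down to the coarse $1$-skeleton. Inside a coarse edge they drain away from the marked chamber, and from a coarse vertex they follow the forest of $\Ms$. The fine matching is therefore draining. It has as many critical cells as $\Ms$, so it is optimal. We make two variations on this construction.

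\emph{Within a cell.} Let $t,t'$ be chambers with a common facet $b$, in a coarse cell $\tau$ of dimension at least two outside $L$. We can mark $\tau^*\ne t'$. The adjacency graph of the chambers is $2$-connected, so it contains a simple path from $\tau^*$ whose last step is from $t$ to $t'$. Pair each chamber after $\tau^*$ on this path with the facet through which the path enters it. These pairs are successive elementary collapses of $\bar\tau-\tau^*$, so Lemma~\ref{acyc} matches the rest of $\tau$. Thus $(b,t')$ belongs to an optimal matching. By symmetry so does $(b,t)$. Consequently $Z$ contains all the chambers of $\tau$ or none.

\emph{Across a facet.} Let $\sigma$ be a facet of $\tau$, both coarse and outside $L$, with $\dim\sigma\ge1$. Let $\alpha$ be the central chamber of $\sigma$, and $t$ the chamber of $\tau$ having $\alpha$ as a facet. Then $\bar t\cap\partial\tau=\bar\alpha$. We can mark $\sigma^*\neq\alpha$ and $\tau^*\ne t$. Pair $\alpha$ with $t$, and push $\sigma$ across $t$ by setting
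\[
\sigma'=(\bar\sigma\cup\partial t)-\alpha,\qquad \tau'=\bar\tau-(\alpha\cup t).
\]
These are balls, with $\partial\sigma'=\partial\sigma$ and $\partial\tau'=(\partial\tau-\sigma)\cup\sigma'$. Their interiors, together with $\alpha$ and $t$, partition $\sigma\cup\tau$. Apply Lemma~\ref{acyc} to $(\sigma'-\sigma^*,\partial\sigma')$ and $(\tau'-\tau^*,\partial\tau')$, and treat the other coarse cells as before. The draining argument is unchanged, with $\sigma'$ in place of $\bar\sigma$. So $(\alpha,t)$ belongs to an optimal matching, and $Z$ contains both of these cells or neither.

By hypothesis, any two coarse cells of positive dimension outside $L$ are joined by a chain of facet relations among such cells. Hence $Z$ contains the central chambers of all these cells or of none. But the central chamber of a critical coarse cell may be marked, and it is then critical in an optimal matching. By Lemma~\ref{rado}, all critical cells of $\Ms$ have the same parity. Their number is therefore $|\chi(K,L)|$.
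\end{pf}

Some hypothesis beyond connectedness is to be expected: Meigniez \cite{Me} gives a connected $2$-complex with $\chi=0$ none of whose subdivisions can be completely matched.

\section{Circulating Flows on General Graphs}\label{s4}

We can now show that the bound of Proposition~\ref{index} is attained, whatever the schedule.

\begin{thm}\label{main}
Let $\Gamma$ be a finite connected graph with a junction, let $N\ge2$, and let $\gamma$ be a schedule. There is an admissible vector field $X$ on $\Cs$, generating a continuous semiflow, such that:
\begin{enumerate}
\item $X$ has exactly $|\chi(\Cs)|$ rest points, all hyperbolic of positive type;
\item the diagonal is repelling; and
\item $\gamma$, with its given timing, is an asymptotically stable periodic orbit whose basin is open and has full measure.
\end{enumerate}
\end{thm}

We first define the field near $\gamma$ and near $\Delta$. We then cover the region in between by a grid, on which a draining matching prescribes the motion.

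\subsection{Near the Schedule and Near Collisions}\label{s41}

Property (b) below says that each AGV's own motion lowers the function $\Psi$. This is what will let us join the local field to a grid.

\begin{lem}\label{local}
There are a proper continuous function $\Psi:\Cs\to[0,\infty)$, smooth on each closed cell, with zero set $\gamma$, and an admissible field $R$ on $\{\Psi\ne1\}$, with the following properties.
\begin{enumerate}
\item[(a)] $\gamma$ is an orbit of $R$, and $R\Psi<0$ off $\gamma$. Where $\Psi\ge1/4$, the field $R$ moves no AGV that is at a vertex.
\item[(b)] For some $\eta>0$ the following holds. If $\Psi(x)\in[\frac14,\frac34]\cup[\frac32,3]$ and $R_j(x)\ne0$, then at every configuration within $\eta$ of $x$, AGV $j$ is inside an edge, and moving it alone in the direction of $R_j(x)$ decreases $\Psi$.
\item[(c)] The sets $\Cs-\gamma$ and $W=\{\frac12<\Psi<2\}$ are connected.
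\end{enumerate}
\end{lem}

\begin{pf}
\emph{The tube.} Where $\gamma$ crosses a junction, $\Cs$ is locally a union of at least three half-spaces, or \emph{pages}, along a common face. The schedule uses two of them; call the others \emph{extra}. Without the extra pages, a neighborhood of $\gamma$ is a flat manifold. Choose a smooth family of hyperplanes transverse to $\gamma$ which includes the faces crossed. This makes a thin tube into a disc bundle over $\gamma$. Let $s$ be the time coordinate on the base and $z$ the fiber coordinate. Using a metric connection, define a field $G$ by $\dot s=1$, $\dot z=-z$.

On each extra page at a crossing time $s_0$, copy $s$, $z$ and $G$ from the incoming page by identifying the two branches. Put $w=s_0-s\ge0$ there, and $w=0$ elsewhere. Then $G$ is admissible, and $V=|z|^2+w^2$ satisfies $GV=-2|z|^2-2w<0$ off $\gamma$. Let $\Psi_0$ be a smooth function of $V$ which rises from $0$, with positive derivative, until it reaches $1$ inside the tube. Extend it to $\Cs$ by the value $1$.

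\emph{The barrier.} Take $r_0<1/(N+1)$ smaller than all distances between AGVs in the tube. Let $g$ be smooth on $(0,\infty)$, with $g'<0$ on $(0,r_0)$, $g=0$ on $[r_0,\infty)$, and $g(r)\to\infty$ as $r\to0$. Put
\[
\Psi=\Psi_0+\sum_{i<j}g(d(x_i,x_j)).
\]

\emph{Descent.} We claim that wherever $\Psi\notin\{0,1\}$, some AGV $j$ lying inside an edge has $\partial_j\Psi\ne0$. If $0<\Psi<1$ and no AGV is at a junction, this holds because $dV\neq0$. On a crossing face, $z$ is a coordinate system for the positions of the other $N-1$ AGVs, and $V=|z|^2\ne0$, so it holds there too.

If $\Psi>1$, call two AGVs partners when their distance is less than $r_0$. Delete from the interior of each edge an unoccupied interval longer than $r_0$. What remains is a union of stars, and partners lie in the same star. In a star containing partners, take an AGV farthest from the center among those having a partner. It is not at the center, and moving it outward increases its distance from each of its partners. This proves the claim.

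So each such point has a neighborhood on which moving one AGV at unit speed inside an edge gives $\Psi$ a negative derivative. Sum these fields with a locally finite, compactly supported partition of unity. Blend the result with $G$ inside $\{\Psi<1/4\}$, so that it equals $G$ near $\gamma$. This defines $R$ and proves (a). Only finitely many supports meet the compact set in (b), and the direction of $R_j(x)$ is that of one of the summands. This proves (b).

\emph{Connectivity.} The tube minus $\gamma$ is connected. For $N\ge3$ this is clear; for $N=2$ the two sides of $\gamma$ communicate through an extra page at each crossing. Since $\Cs$ is connected, so is $\Cs-\gamma$. Now retract $\Cs-\gamma$ onto $\{\frac34\le\Psi\le\frac32\}$, by scaling $(z,w)$ outward in the tube and by following $R$ where $\Psi>\frac32$. Along these paths $\Psi$ is monotone, so $W$ is connected.
\end{pf}

\subsection{A Grid for the Remaining Region}\label{s42}

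Cut every edge of $\Gamma$ into pieces of a small length $h_0$, making $\Gamma^N$ a cubical complex. Take $h_0<\eta/3$ so small that the $3h_0$-ball about any point of $\{\Psi\le3\}$ misses $\Delta$, and $\Psi$ varies by less than $1/4$ on it. Define
\begin{align*}
K&=\text{the union of the closed $N$-cubes which meet }\{\Psi<2\},\\
L&=\text{the union of the closed cells contained in }\{\Psi\le\tfrac12\}.
\end{align*}
Then $\{\Psi\le\frac14\}\subset L\subset K\subset\Cs$ and $W\subset K-L$. The complex $K$ is connected because $\{\Psi<2\}$ is.

The hypothesis of Theorem~\ref{match} holds. Indeed, a product of two or more arcs or stars has no local cut points, so the connected open set $W$ stays connected when finitely many points are removed. Each point of $K-L$ lies in a closed $N$-cube of $K$ not contained in $L$. Such a cube meets both $\{\Psi<2\}$ and $\{\Psi>\frac12\}$, so its interior meets $W$.

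In \S\S\ref{s43}--\ref{s44} we work with an \emph{arbitrary} draining matching $\Ms$ on a subdivision of $(K,L)$. We extend the subdivision to $\Gamma^N$ and take its edge length as the unit of distance. Cells now belong to this grid, and those of side $h_0$ are called \emph{large}. For a subcomplex $A$ write
\[
\ell_A(x)=d(x,A),\qquad \Ns(A)=\{\ell_A\le\tfrac18\}.
\]

\subsection{From a Matching to a Vector Field}\label{s43}

Let $\mu$ be the number of $N$-cubes in the grid, and fix
\begin{equation}\label{Lam}
\Lambda>2N+3+8\log\mu .
\end{equation}
Round off the corner of $\min\{r,\Lambda(\frac12-r)\}$ to obtain a smooth concave function $f$ on $[0,\frac12]$. Then $f'\le1$ and $\max f<\frac12$. Choose $\delta<1/32$ so that $f(r)=r$ on $[0,2\delta]$ and $f(r)=\Lambda(\frac12-r)$ on $[\frac12-2\delta,\frac12]$. Finally, put
\[
\kappa=\min_{2\delta\le r\le\frac12-2\delta}\pi f(r)\sin2\pi r>0,\qquad c=\min\{\delta,\kappa/4\pi\}.
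\]

Let $r_j$ be the distance from $x_j$ to the nearest grid point of $\Gamma$. The \emph{background field} $F$ moves each AGV toward that point with speed $f(r_j)$. Its rest points are the barycenters of the cells, and the barycenter of a $k$-cell is hyperbolic of type $k$. We remove the two rest points of each pair of $\Ms$ by a slow push.

The \emph{core} of a critical cell is its barycenter. The core of a pair is the segment joining its two barycenters. A \emph{box} is the closed $2\delta$-neighborhood of a core. Cores are disjoint closed cells of the grid of mesh $\frac12$. Hence they are at distance at least $\frac12$ from one another, and from any subcomplex which they do not meet.

For a pair $(\sigma,\tau)$, exactly one AGV $i$ is at a grid point $v$ in $\sigma$ and on a grid edge $e=[v,v']$ in $\tau$. The core is a product $\prod I_j$. Here $I_i$ is the half of $e$ adjacent to $v$, and every other $I_j$ is a grid point or a midpoint. Near $I_i$ let $E$ be the unit field which points toward $v'$ on $e$ and toward $v$ on the other edges at $v$. Take a smooth nonincreasing $\psi$, equal to $1$ on $[0,\delta]$ and to $0$ on $[2\delta,\infty)$, with $|\psi'|\le2/\delta$. In the box of the pair, replace $F_i$ by
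\begin{equation}\label{push}
(1-\beta)F_i+\beta cE,\qquad \beta(x)=\prod_j\psi(d(x_j,I_j)).
\end{equation}
Doing this for all pairs gives an admissible field $X^0$.

The field $X^0$ has no zero in the box of a pair. At a zero, every AGV $j\ne i$ would have to be at $I_j$. Then $\beta=1$ when $x_i$ is within $\delta$ of $I_i$, and elsewhere in the box $F_i$ is a positive multiple of $E$.

Choose a cutoff $\theta$ which equals $1$ on $\{\ell_L\ge\frac18,\ \ell_K\le\frac18\}$ and $0$ on $\{\ell_L\le\frac1{16}\}\cup\{\ell_K\ge\frac14\}$. The field of Theorem~\ref{main} is
\begin{equation}\label{X}
X=\theta X^0+(1-\theta)R.
\end{equation}
It is well defined, since $\Psi\ne1$ on the support of $1-\theta$. It is admissible by Lemma~\ref{local}(a). All boxes lie in $\Ns(K)-\Ns(L)$, where $X=X^0$.

\begin{lem}\label{trap}
The sets $\Ns(K)$ and $\Ns(L)$ are forward invariant. Every orbit exists for all positive time and enters $\Ns(K)$. Every orbit in $\Ns(L)$ converges to $\gamma$.
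\end{lem}

\begin{pf}
Let $A$ be $K$ or $L$, and let $x$ lie outside the boxes with $0<\ell_A(x)<\frac12$. We claim that the upper right derivative of $\ell_A$ along the orbit satisfies
\begin{equation}\label{dini}
D^+\ell_A\le-\theta f(\ell_A).
\end{equation}
Among the closed cells $Q=\prod Q_j$ of $A$ nearest to $x$, choose one with the fewest indices $j$ such that $d(x_j,Q_j)=\ell_A(x)$. For each such $j$, the field $F$ moves $x_j$ toward $Q_j$ with speed $f(\ell_A)$. It suffices to show that $R$ does not move it away.

Suppose that it does. By the choice of $h_0$, Lemma~\ref{local}(b) applies at $x$. Take a large cell containing $Q$ from the union defining $A$, and slide it by one large edge in the direction of $R_j(x)$. This lowers $\Psi$ at each of its points. For $A=L$, the set swept out is therefore a union of large cells in $\{\Psi\le\frac12\}$. For $A=K$, it is the union of two large cubes which meet $\{\Psi<2\}$. In either case it lies in $A$. So we may replace $Q_j$ by the adjacent grid edge containing $x_j$, contrary to the choice of $Q$. This proves (\ref{dini}), and with it forward invariance.

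On the compact shells $\frac1{16}\le\ell_L\le\frac18$ and $\frac18\le\ell_K\le\frac14$ we obtain
\[
D^+(\Psi+a\ell_A)\le\theta\bigl(F\Psi-af(\ell_A)\bigr)+(1-\theta)R\Psi .
\]
For a large constant $a$ the right side is negative. Where $\ell_L\le\frac1{16}$ or $\ell_K\ge\frac14$ we have $X=R$. Hence $\Psi+a\ell_L$ decreases on $\Ns(L)-\gamma$, and the proper function $\Psi+a\min\{\ell_K,\frac14\}$ decreases on $\{\ell_K\ge\frac18\}$. In both cases the rate is bounded away from zero on compact subsets. The remaining assertions follow.
\end{pf}

\subsection{The Basin of the Schedule}\label{s44}

Say that a subcomplex of $K$ \emph{collapses to $L$ along $\Ms$} if it is built from $L$ by adding pairs of $\Ms$ one at a time, with a subcomplex at each stage.

\begin{lem}\label{coll}
If $A$ collapses to $L$ along $\Ms$, then $\Ns(A)$ lies in the basin of $\gamma$.
\end{lem}

\begin{pf}
The case $A=L$ is in Lemma~\ref{trap}. Let $A=B\cup\sigma\cup\tau$, where $(\sigma,\tau)$ is the last pair added. By induction it suffices to show that every orbit starting in $\Ns(A)$ enters $\Ns(B)$.

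Suppose that one does not. It then follows $X^0$ forever. No box meets $\{\frac1{16}<\ell_A<\frac38\}$, and $F$ decreases $\ell_A$ there, so the orbit stays in $\Ns(A)-\Ns(B)$. It is thus within $\frac18$ of $\bar\tau$, but never within $\frac18$ of a facet of $\tau$ other than $\sigma$. The only box it can meet is that of $(\sigma,\tau)$, so each AGV $j\ne i$ follows $F_j$.

If $I_j$ is a midpoint, AGV $j$ must sit exactly there, since otherwise it would approach an end of its edge. If $I_j$ is a grid point, AGV $j$ is eventually within $\delta$ of it. From then on, (\ref{push}) depends on $x_i$ alone, points toward $v'$, and vanishes only at $v'$. So $x_i$ comes within $\frac18$ of $v'$. The orbit is then within $\frac18$ of the facet opposite $\sigma$, a contradiction.
\end{pf}

In particular, take $A$ to be the union of $L$ and the forest of $\Ms$. It follows that the basin contains the box of every pair which includes a vertex. The other pairs may form cycles, and orbits may follow such cycles forever. The constants $\Lambda$ and $c$ were chosen to make those orbits negligible.

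\begin{lem}\label{null}
The complement of the basin of $\gamma$ has measure zero.
\end{lem}

\begin{pf}
Let $\Sigma$ be the part of this complement in $\Ns(K)$. It is compact and forward invariant, it misses $\Ns(L)$, and it meets no box of a pair which includes a vertex. By Lemmas~\ref{trap} and~\ref{semi}, it is enough to prove that $\vol\Sigma=0$.

\emph{Divergence.} In any sheet, each AGV following $F$ contributes $-f'(r_j)\ge-1$ to the divergence. Thus $\dv X^0\ge-N$ outside the boxes. In a box meeting $\Sigma$, some AGV which is not pushed is within $2\delta$ of a midpoint, and it contributes $\Lambda$. In arclength $s$ along $E$, the pushed AGV, if there is one, contributes
\[
-(1-\beta)f'(r_i)+(c-F_i)\,\partial_s\beta .
\]
The second term vanishes unless $\delta\le d(x_i,I_i)\le2\delta$. Before $v$ it is at least $-2\delta\cdot2/\delta=-4$. Beyond the midpoint it is nonnegative, because there $\partial_s\beta\le0$ and $F_i\ge\Lambda\delta\ge c$. So $\dv X^0\ge\Lambda-N-3$ in these boxes.

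\emph{Time spent in the boxes.} The function $H=\sum_j\sin^2\pi r_j$ takes values in $[0,N]$. In the boxes, $\dot H\le\pi c$. At a point of $\Sigma$ outside the boxes, some $r_j$ lies in $[2\delta,\frac12-2\delta]$; otherwise the point would be within $2\delta$ of the barycenter of a cell, necessarily a cell of $K-L$. Hence $\dot H\le-\kappa$ there. During $[0,t]$, an orbit in $\Sigma$ therefore spends time at most $(N+\pi ct)/\kappa\le N/\kappa+t/4$ outside the boxes. For $t\ge4N/\kappa$ this is at most $t/2$, and so
\begin{equation}\label{exp}
\int_0^t\dv X(\varphi_u(x))\,du\ge\tfrac12(\Lambda-2N-3)\,t\qquad(x\in\Sigma).
\end{equation}

\emph{Merging.} Orbits merge at junctions, so we must bound the loss of injectivity. We claim that $\varphi_{1/4}$ is injective on the part of $\Sigma$ in any one closed $N$-cube. All speeds on $\Sigma$ are less than $\frac12$. So two orbit segments of duration $\frac14$ with a common endpoint lie in the open $\frac18$-ball about it. This ball meets at most one box, and is therefore a chart for $X^0$. If the segments start in the same closed cube, they lie in a common sheet, where uniqueness holds in backward time. This proves the claim. Liouville's formula in that sheet shows that the Jacobian of $\varphi_{1/4}$ is $\exp\int_0^{1/4}\dv X$.

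Assign each point to one closed $N$-cube containing it, in a Borel manner. Partition $\Sigma$ into at most $\mu^n$ pieces according to the cubes assigned at times $0,\frac14,\dots,\frac{n-1}4$. On each piece $\varphi_{n/4}$ is injective. For large $n$, (\ref{exp}) and a change of variables give
\[
\vol\Sigma\le\mu^n\,e^{-(\Lambda-2N-3)n/8}\,\vol\Gamma^N .
\]
By (\ref{Lam}), the right side tends to zero.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{main}]
Take $\Ms$ from Theorem~\ref{match}, and define $X$ by (\ref{X}). Near $\gamma$ we have $X=G$, so $\gamma$ is asymptotically stable with its given timing, and its basin is open. The basin has full measure by Lemma~\ref{null}. Outside a compact set $X=R$ decreases $\Psi$, so the diagonal is repelling.

By Lemma~\ref{trap}, all rest points lie in $\Ns(K)-\Ns(L)$. They are therefore the barycenters of the critical cells, which are hyperbolic of positive type. All these types have the same parity. By Proposition~\ref{index}, the number of rest points is $|\chi(\Cs)|$.
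\end{pf}

\subsection{Examples: Nonsingular Circulating Flows}

Theorem~\ref{main} and Proposition~\ref{index} together give the following.

\begin{cor}
Let $\gamma$ be a schedule. A semiflow on $\Cs$ without rest points, with repelling diagonal, and with $\gamma$ as a stable limit cycle attracting almost every orbit exists if and only if $\chi(\Cs)=0$.
\end{cor}

Suppose that $\Gamma$ has $J$ junctions, all trivalent. Substituting $u=t/(1-t)$ in (\ref{gal}) gives
\[
\chi(\Cs)=N!\,[u^N]\,(1-u)^J(1+u)^{J+N-b_1(\Gamma)} .
\]
This vanishes whenever $N$ is odd and equals $b_1(\Gamma)$, for instance for three AGVs on $K_4$. Nonsingular circulating flows thus exist for arbitrarily large fleets. For two AGVs on a cubic graph, $\chi(\Cs)=J(J-10)/4$. So the Petersen graph needs no rest point, whereas on $K_4$ the least number of hyperbolic rest points is six.

The limit cycle may also be made to visit every $N$-tuple of edges. Start with an exchange $\gamma$. Since $\Cs-\gamma$ is connected, any open $N$-cell not yet visited can be joined to $\gamma$ by an embedded arc in the complement. In general position the arc avoids the leaves and crosses junctions one AGV at a time. Divert $\gamma$ around a thin ribbon along this arc, and repeat.

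\section{Arbitrary Patterns on the Y-Graph}\label{s5}

Now let $\Gamma=\Upsilon$ and $N=2$, the one case left open by Proposition~\ref{global}. By \cite[Theorem 1]{GK}, $\Cs$ is a punctured disc with six triangular fins. The disc consists of six unit squares $D_1,\dots,D_6$, each missing its origin. Their coordinates are the distances of the two AGVs from the junction, and we call the sum of these the \emph{height}. The square $D_k$ lies between branch lines $b_k$ and $b_{k+1}$, with indices mod $6$. One fin is attached along each $b_k$.

\subsection{Docking Words}

The grammar of \cite{GK} has twelve symbols. Six are the outer corners of the squares, where both AGVs are docked at leaves. The other six are the boundary arcs between consecutive corners, where one AGV is docked. Each of these arcs contains the outer end of one $b_k$.

We represent the symbols by twelve \emph{targets}, two for each branch line. Those of $b_k$ are the outer corner of $D_k$, and the point of the outer boundary of $D_{k-1}$ at distance $\frac14$ from $b_k$. A schedule \emph{traces the cyclic word $\mathbf w$ within $\epsilon$} if
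\begin{enumerate}
\item it enters the $\epsilon$-balls about the targets in exactly the order $\mathbf w$; and
\item outside the $2\epsilon$-balls, no AGV comes within $\epsilon$ of a leaf.
\end{enumerate}
The hybrid controller of \cite[\S4.4]{GK} likewise realizes its monotone cycles to within $\epsilon$.

\subsection{Globally Attracting Cycles}

The idea is to let the height record the current position in the word. As proposed in \cite{GK}, the fins are used to pass over other strands of the cycle.

\begin{thm}\label{words}
For every nonempty word $\mathbf w$ in the twelve symbols and every $0<\epsilon<1/16$, there is an admissible field for two AGVs on $\Upsilon$ such that:
\begin{enumerate}
\item it has no rest points;
\item the diagonal is repelling; and
\item every orbit converges to one asymptotically stable limit cycle, which passes through all six squares and traces $\mathbf w$ within $\epsilon$.
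\end{enumerate}
\end{thm}

\begin{pf}
\emph{The schedule.} Let $\mathbf w=w_1\cdots w_n$, and choose
\[
\tfrac18<h_1<h_1'<h_2<h_2'<\dots<h_n<h_n'<\tfrac38 .
\]
Start on $b_1$ at height $\frac18$, and travel in $D_1\cup\dots\cup D_5$ with strictly increasing height. At height $h_m$, arrive at the branch line to which the target of $w_m$ belongs, and make the following excursion.
\begin{itemize}
\item Go through the fin to height $1-h_m$ on the same line.
\item Enter the square containing the target. Go around a thin \emph{finger} whose tip enters the $\epsilon$-ball, and return to the line at height $1-h_m'$.
\item Go back through the fin to height $h_m'$, and resume the climb.
\end{itemize}
After the last letter, reach $b_6$ at height $\frac38$ and cross $D_6$ to the starting point, staying below height $\frac12$.

The arcs in each fin have nested endpoints, so they can be drawn disjoint and close to the branch line. In $D_k$, with $b_k$ as the vertical axis, one family of parallel fingers runs from that axis toward $(1,1)$. The other runs from the horizontal axis toward $(1,\frac14)$. So the fingers can be drawn disjoint, above height $\frac12$, and off the outer boundary, coming within $\epsilon$ of it only in their own $2\epsilon$-balls. After smoothing we have a schedule $\gamma$ which traces $\mathbf w$ within $\epsilon$.

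Form $K$ and $L$ as in \S\ref{s42}. We will show that $K$ collapses to $L$. Let $S$ be a set of grid squares of $K-L$ such that no grid edge outside $L$ belongs to exactly one member of $S$. We first prove that $S$ is empty.

\emph{Regions.} The schedule cuts the open squares $D_k$ and the open fins into \emph{regions}, and it cuts the branch lines into \emph{segments}. Three regions adjoin each segment. For a region $\Omega$, the set $\Omega'=\Omega\cap\{\Psi>\frac12\}$ is connected, because the outward scaling of \S\ref{s41} preserves regions. For the same reason, every segment contains an interval on which $\Psi>\frac12$.

A grid edge meeting $\Omega'$ lies outside $L$ and bounds exactly two grid squares. Hence $S$ contains either all the grid squares meeting $\Omega'$ or none. In the latter case call $\Omega$ \emph{clear}. Two rules follow.
\begin{enumerate}
\item[(i)] A region which accumulates on $\Delta$ is clear, since $K$ is compact. So is a region adjoining an arc on which an AGV is at a leaf, since $\Psi\geq1$ there and a grid edge in that arc bounds only one square.
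\item[(ii)] If two of the three regions adjoining a segment are clear, so is the third.
\end{enumerate}

By (i), the outermost region of each fin is clear. So is the \emph{top} region of each $D_k$, which contains everything above height $\frac12$ outside the fingers. So is the region of $D_6$ below the return arc.

Call the fin region between the two arcs of one excursion a \emph{lane}. Every other inner fin region adjoins a segment which reaches above height $\frac12$ and is not the base of a finger. The other two regions along that segment are top regions. By (ii), all fin regions except possibly the lanes are clear.

Take a height $h<\frac12$ at which $\gamma$ meets no branch line. Consider the level arc of height $h$ running from $b_1$ to $b_6$ through $D_1,\dots,D_5$. Because the climb is strictly increasing, this arc has at most one exceptional point, where it meets either $\gamma$ or the foot of a lane. At each of its ends, the adjoining region of $D_6$ is clear. Move inward from both ends as far as the exceptional point, applying (ii) at each branch line passed. This clears every region along the arc. Thus all regions of the $D_k$ which reach below height $\frac12$ are clear.

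Rule (ii), applied at the foot of each lane, now clears that lane. Applied at the base of each finger, it then clears the interior of that finger. All regions are clear. Every grid square outside $L$ meets some $\Omega'$, so $S$ is empty.

\emph{The field.} It follows that as long as squares of $K-L$ remain, one of them can be collapsed through a free edge outside $L$. Pair these edges and squares. What is left is connected and is the union of $L$ with a graph. A spanning forest rooted in $L$ completes a draining matching $\Ms$ whose critical cells are all edges.

Apply \S\ref{s43} to $\Ms$. The resulting field has repelling diagonal and one rest point of type $1$ for each critical edge. Since $\chi(\Cs)=0$, Proposition~\ref{index} shows that there are none. So $K$ collapses to $L$ along $\Ms$. By Lemmas~\ref{trap} and~\ref{coll}, every orbit converges to $\gamma$.
\end{pf}

\section{Future Directions}

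The count in Theorem~\ref{main} is sharp among semiflows with hyperbolic rest points. When $\chi(\Cs)\ne0$, degenerate rest points of large index might reduce it, though never to zero. We have not determined the minimum in that larger class.

The construction also makes no attempt at economy. Its grid grows exponentially with $N$, and the slow pushes which give volume expansion also slow the recovery from a disturbance. It would be useful to obtain the same conclusions from a field with a short description, together with bounds on the recovery time.

\appendix
\section{Semiflows of Admissible Fields}

\begin{lem}\label{semi}
An admissible field has unique forward orbits, and these form a continuous local semiflow. While an orbit remains in a chart, it stays in every sheet containing its initial point. The preimage of a null set under $\varphi_t$ is null.
\end{lem}

\begin{pf}
Work in a chart. Let $r$ be the distance of an AGV from a vertex, measured along a branch other than the exit. Its velocity satisfies $\dot r\le0$ at $r=0$. By smoothness, $\dot r\le Cr$ locally for some constant $C$. Gronwall's inequality shows that no solution enters such a branch from the vertex. At a leaf, extend the field smoothly past the endpoint; the same inequality shows that no solution enters the extension.

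Hence each solution stays in any sheet in which it starts. There it solves a smooth differential equation, which gives existence and forward uniqueness. The sheets form a finite closed cover of the chart, and the local semiflow is continuous on each of them. It is therefore continuous.

Locally, a short-time map is a diffeomorphism of each sheet onto its image, so it pulls null sets back to null sets. A compact orbit segment is covered by finitely many charts. Both continuity and the statement about null sets thus extend to $\varphi_t$ by composition.
\end{pf}

\end{document}
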